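\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\rows}{rows}
\DeclareMathOperator{\tr}{tr}

\title{Almost Linearly Many Queries Suffice for\\ Misspecified Sparse Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose the rewards of a bandit are within $\eps$ of an $s$-sparse linear function of $d$ known features. Dong and Yang (2023) showed that sparsity removes the $\eps\sqrt d$ error of the dense model, at the price of about $d^s$ queries. We show that the exponent of $d$ need not depend on $s$. For every fixed $s$ and $\tau>0$, and for arbitrary features, $O(d^{1+\tau})$ non-adaptive queries determine all rewards up to error
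$\eps\cdot\exp(O((\log\log d)^{2s-1}))=\eps\, d^{o(1)}$.
The query bound does not depend on $\eps$, on the number of actions, or on the conditioning of the features, and $\Omega(d)$ queries are necessary. When the error must be $O(\eps)$, we reduce the bound $O((d/\eps)^s)$ of Dong and Yang to $O((d/\eps)^{(1+\tau)\lceil s/2\rceil})$. The main tool is a statement about real matrices: among $d^{1+\tau}$ sparse vectors in $\R^d$, one is a linear combination of the others whose coefficients have quasi-polylogarithmic $\ell_1$ norm.
\end{abstract}

\section{Introduction}

A linear reward model lets a learner predict many actions from a few observations. If the model is accurate only up to a uniform error $\eps$, this extrapolation amplifies the error. With $d$ features, finding an $O(\eps)$-optimal action can take $\exp(\Omega(d))$ queries \cite{DKWY}. With $\tilde O(d)$ queries one can guarantee error $O(\eps\sqrt d)$, and polynomially many queries improve this by at most logarithmic factors \cite{LSW}.

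Dong and Yang \cite{DY} studied the case of an $s$-sparse parameter. Their main theorem gives error $O(\eps)$ with $O(\eps^{-s}d^s)$ queries, and a second algorithm gives error $O(\eps\sqrt s)$ with $O(s\log s\binom ds)$ queries. Both bounds charge at least one query to every possible support. The learner is thus left to choose between about $d$ queries with amplification $\sqrt d$ and about $d^s$ queries with small amplification. We prove that, up to factors $d^{o(1)}$, it can have the better of the two in both respects.

\paragraph{Contribution.}
\begin{itemize}
\item For fixed $s$ and $\tau>0$, we select $O(d^{1+\tau})$ actions, using only the features, whose rewards determine every reward up to error $\eps\exp(O((\log\log d)^{2s-1}))$ (Corollary~\ref{cor:fixed}). The sparsity may also grow with $d$: for every fixed $\xi>0$, the amplification is quasi-polynomial in $s\log d$ after $O(d^{\xi s+2})$ queries (Corollary~\ref{cor:growing}).
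\item The exponent $1$ is optimal. Moreover, with $d^{1+\tau}$ queries and $s\ge2$, the amplification must be $\Omega(1/\tau)$ (Proposition~\ref{prop:lower}).
\item For error $O(\eps)$ with an absolute constant, as in the main theorem of \cite{DY}, we lower the exponents of both $d$ and $1/\eps$ for every $s\geq2$. They approach $\lceil s/2\rceil$ as the constant grows (Theorem~\ref{thm:half}).
\end{itemize}
The amplification in the first result is not a constant. We do not know whether a constant depending on $s$ and $\tau$ is achievable with $d^{1+\tau}$ queries.

\section{Related work}

\paragraph{Misspecified bandits and reinforcement learning.}
To our knowledge, the two bounds of \cite{DY} quoted above are the best previous ones for a sparse parameter and arbitrary features. Du, Yang and Wang \cite{DYW} extended the first to reinforcement learning, and their sample bound retains the factor $(d/\eps)^s$. Section~7 of \cite{DY} also states a guarantee with a number of queries polylogarithmic in $d$. Remark~\ref{rem:source} explains why we do not use it as a benchmark.

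\paragraph{Designs and sparse representations.}
Barycentric and volumetric spanners \cite{AK,BMV} represent a set of vectors by a small subset with bounded coefficients. They do not exploit sparsity. For sparse regression, Kelner, Koehler, Meka and Rohatgi \cite{KKMR} built, for any covariance, a dictionary of size $O(d^{s-1/2})$ that represents all $s$-sparse vectors with small $\ell_1$ cost. The set of actions we construct is a universal discretization of the uniform norm in the sense of Temlyakov \cite{Tem}, who used such sets for recovery in trigonometric systems.

\paragraph{Short linear dependencies.}
Over $\mathbb F_2$, the hypergraph Moore bound \cite{BKNPW,SH} gives a dependency of polylogarithmic size among $d^{s/2}$ vectors of weight $s$. Our Lemma~\ref{lem:dep} works over $\R$, measures a dependency by its $\ell_1$ norm, and needs only $d^{1+\tau}$ vectors. Its closest relatives concern the edge vectors $e_u-e_v$ of a graph: sparse spanners \cite{ADDJS}, and the bound of Schild, Rao and Srivastava \cite{SRS} on the entrywise absolute value of the transfer current projection. We too bound the absolute value of a projection. The ideas borrowed for the individual steps are credited where they are used.

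\section{Preliminary}

Logarithms are natural unless a base is shown, and $[n]=\{1,\dots,n\}$. For $x\subseteq[d]$, the restriction of $a\in\R^d$ to $x$ is $a_x$.

The learner knows $s$ and a feature matrix $\Phi\in\R^{k\times d}$, where $d\ge4s$. As in \cite{DY}, querying $a\in\rows(\Phi)$ returns the deterministic reward
\[
r_a=\ip{a,\theta^*}+\nu_a,\qquad |\nu_a|\le\eps,\qquad \|\theta^*\|_0\le s .
\]
An estimate $\hat\theta$ \emph{has error $\Delta$} if $|r_a-\ip{a,\hat\theta}|\le\Delta$ for all $a\in\rows(\Phi)$. Any action maximizing $\ip{a,\hat\theta}$ is then $2\Delta$-optimal. An instance is \emph{normalized} if $\|\theta^*\|_2\le1$, all rows satisfy $\|a\|_2\le1$, and $0<\eps\le1$. Our main theorem does not need this assumption.

We use two standard facts.
\begin{itemize}
\item \emph{Barycentric spanners} \cite{AK}. Every finite set in $\R^n$ has a subset of at most $n$ vectors that represents each member with coefficients in $[-1,1]$.
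\item \emph{The Moore bound.} A simple graph on $n$ vertices with no cycle of length at most $2j$ has at most $n^{1+1/j}+n$ edges.
\end{itemize}

\section{Main Results}

Section~\ref{sec:upper} gives the algorithm and its guarantee. Section~\ref{sec:lower} shows that the query exponent cannot be improved.

\subsection{An Algorithm that Breaks the $d^s$ Sample Barrier}\label{sec:upper}

Suppose that each of many actions has a sparse parameter which is large on that action and small on all the others. Then none of these parameters is a combination of the rest with small coefficients. The following lemma limits the size of such a family.

\begin{lemma}[Short dependencies]\label{lem:dep}
For every integer $b\ge2$ and $\tau\in(0,1)$ there is $C_0=C_0(b,\tau)$ with the following property. Let $1\le m\le d/2$ and $N\ge C_0\binom dm^{1+\tau}$, and let $\theta_1,\dots,\theta_N\in\R^d$ each have at most $bm$ nonzero entries. Then there is $z\in[N]$ such that
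\[
|\ip{a,\theta_z}|\le K_0\max_{y\ne z}|\ip{a,\theta_y}|\quad\text{for all }a\in\R^d,
\]
where $K_0=\exp\big(C_0\log(2m)(\log\log N)^{b-1}\big)$.
\end{lemma}

By duality, the conclusion says that $\theta_z=\sum_{y\ne z}c_y\theta_y$ with $\|c\|_1\le K_0$. The full proof is in Appendix~\ref{app}.

Given $b$ and $\tau$, set
\[
m=\lceil 2s/b\rceil,\qquad M=\binom dm,\qquad N=\lceil C_0(b,\tau/2)M^{1+\tau/2}\rceil ,
\]
and let $K_0$ be the factor that Lemma~\ref{lem:dep} gives for these values. A list $L$ of actions \emph{covers} an action $a$ if
\[
|\ip{a,\theta}|\le K_0\max_{a'\in L}|\ip{a',\theta}|\quad\text{for every $2s$-sparse }\theta .
\]
Algorithm~\ref{alg:main} covers the actions by repeated random sampling, in the manner of Clarkson \cite{Cla}. It observes no reward until the design is complete.

\begin{algorithm}[htb]
\caption{Sample and Cover}\label{alg:main}
\begin{algorithmic}[1]
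\STATE \textbf{Input:} $\Phi$, $s$, $b$, $\tau$.
\STATE For each $x\subseteq[d]$ of size $2s$, choose at most $2s$ actions whose restrictions form a barycentric spanner of $\{a_x:a\in\rows(\Phi)\}$. Let $\cA_0$ be the set of all chosen actions.
\STATE Set $\cA\leftarrow\cA_0$ and $\cS\leftarrow\emptyset$.
\WHILE{$\cA\neq\emptyset$}
\STATE Draw a list $L$ of $4N$ independent uniform elements of $\cA$.
\STATE If $L$ covers at least half of $\cA$, add $L$ to $\cS$ and remove the covered actions from $\cA$.
\ENDWHILE
\STATE Query every action in $\cS$.
\STATE \textbf{Output:} an $s$-sparse $\hat\theta$ minimizing $\max_{a\in\cS}|r_a-\ip{a,\hat\theta}|$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every integer $b\ge2$ and $\tau\in(0,1)$ there is $C=C(b,\tau)$ such that the following holds for all $s$, $d\geq 4s$, $\Phi$ and $\eps$. With $m=\lceil2s/b\rceil$ and $M=\binom dm$, Algorithm~\ref{alg:main} halts almost surely, makes at most $CM^{1+\tau}$ non-adaptive queries, and returns an estimate with error
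\[
\eps\cdot\exp\big(C\log(2m)(\log\log M)^{b-1}\big).
\]
\end{theorem}

\begin{proof}
We begin with the error. Let $\theta=\hat\theta-\theta^*$, which is $2s$-sparse. Since $\theta^*$ is feasible in the last line, $|\ip{a,\theta}|\le2\eps$ on $\cS$. Every action of $\cA_0$ is covered by $\cS$, so $|\ip{a,\theta}|\le2K_0\eps$ on $\cA_0$. The spanner for a set $x$ containing the support of $\theta$ then gives $|\ip{a,\theta}|\le4sK_0\eps$ for every action. Hence $\hat\theta$ has error $(1+4sK_0)\eps$. This has the stated form because $2s\le bm$, $M\geq4$ and $\log\log N=O_{b,\tau}(\log\log M)$.

We turn to the number of queries. In any list $a_1,\dots,a_n$, fewer than $N$ entries fail to be covered by the remaining entries. Otherwise, for $N$ indices $y$ there are $2s$-sparse vectors $\theta_y$ with $\ip{a_y,\theta_y}=1$ and $|\ip{a_i,\theta_y}|<1/K_0$ for all $i\ne y$. Let $z$ be the index given by Lemma~\ref{lem:dep}. Taking $a=a_z$ gives the contradiction
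\[
1\le K_0\max_{y\ne z}|\ip{a_z,\theta_y}|<1 .
\]

Apply this to $4N+1$ independent uniform elements of $\cA$. By exchangeability, the last one is not covered by the others with probability less than $1/4$. By Markov's inequality, each list $L$ is therefore accepted with probability at least $1/2$. At most $1+\log_2|\cA_0|$ lists are accepted. Every set of size $2s$ is a union of $b$ sets of size $m$, so $|\cA_0|\le2sM^b\le M^{b+1}$. Thus $|\cS|=O(bN\log M)\le CM^{1+\tau}$.
\end{proof}

Taking $b=2s$ gives $m=1$ and $M=d$.

\begin{corollary}\label{cor:fixed}
For every $s\ge1$ and $\tau\in(0,1)$ there is $C=C(s,\tau)$ such that, for every feature matrix, $Cd^{1+\tau}$ non-adaptive queries give an estimate with error $\eps\exp(C(\log\log d)^{2s-1})$. In particular, letting $\tau\to0$ slowly enough, for fixed $s$ one obtains error $\eps\,d^{o(1)}$ from $d^{1+o(1)}$ queries.
\end{corollary}

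Taking instead $b=\lceil4/\xi\rceil$ and $\tau=1/2$ gives $m\le\xi s/2+1$ and a constant that does not depend on $s$.

\begin{corollary}\label{cor:growing}
For every $\xi\in(0,1)$ there is $C=C(\xi)$ such that, for all $s\le d/4$, $Cd^{\xi s+2}$ non-adaptive queries give an estimate with error $\eps\exp\big(C\log^{\lceil4/\xi\rceil}(2s\log d)\big)$.
\end{corollary}

\begin{remark}
Algorithm~\ref{alg:main} does not need to know $\eps$. If observations carry independent $1$-subgaussian noise, average $O(\eps^{-2}\log(2|\cS|/\delta))$ pulls of each action in $\cS$. With probability $1-\delta$ the guarantee then holds with $2\eps$ in place of $\eps$. Our savings are in queries only: the covering test and the final fit still enumerate supports.
\end{remark}

\subsection{Lower bound}\label{sec:lower}

Both instances below hide a single rewarding action, as in \cite{DKWY,DY}. The second uses distance functions on a graph of large girth, a familiar device from metric embeddings \cite{Mat}.

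\begin{proposition}\label{prop:lower}
Consider an algorithm that, on every normalized instance, returns an action of suboptimality less than $\Delta$ with probability at least $2/3$.
\begin{enumerate}
\item[(i)] If $\Delta\le1$, it needs at least $2d/3-1$ queries in the worst case.
\item[(ii)] If $s\ge2$ and $\Delta=K\eps\le1/\sqrt{2d}$ for an integer $K\ge2$, it needs at least $d^{1+1/K}/18-1$ queries in the worst case.
\end{enumerate}
\end{proposition}

\begin{proof}
If a uniformly random one of $k$ actions has positive reward and the others have reward $0$, then an algorithm making $n$ queries returns it with probability at most $(n+1)/k$. For (i), take $\Phi=I_d$ and let $\theta^*$ be a random standard basis vector.

For (ii), take a random graph on $[d]$ with edge probability $d^{1/K-1}/2$. In expectation it has at least $d^{1+1/K}/8$ edges and at most $\frac d6\sum_{l\ge3}2^{-l}=d/24$ cycles of length at most $K$. Deleting an edge from each such cycle shows that some graph $G$ has $k\ge d^{1+1/K}/12$ edges and girth greater than $K$. For each edge $f=uv$, oriented arbitrarily, define
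\[
a_f(i)=\frac1{\sqrt d}\max\Big\{0,\,1-\frac{\mathrm{dist}_{G-f}(u,i)}K\Big\},\qquad
\theta_f=K\eps\sqrt d\,(e_u-e_v).
\]
These vectors have norm at most $1$. We have $\ip{a_f,\theta_f}=K\eps$ because $\mathrm{dist}_{G-f}(u,v)\ge K$. For $f'\ne f$ we have $|\ip{a_{f'},\theta_f}|\le\eps$ because $f$ is an edge of $G-f'$. So reward $K\eps$ at $a_f$ and $0$ elsewhere is a valid instance with parameter $\theta_f$.
\end{proof}

\begin{remark}\label{rem:source}
Section~7 of \cite{DY} states that $O(\sqrt{s\log d}/\eps)$ queries give error $O((s\log d)^{1/4}\sqrt{s\eps}+\eps)$ for general features. For $s=1$ and $\eps=1/\log d$ this would be error $o(1)$ from $O(\log^{3/2}d)$ queries. Part~(i) shows that the statement cannot hold in that generality.
\end{remark}

\section{Halving the Exponent at Error $O(\eps)$}

We now require the amplification to be an absolute constant. We keep the elimination scheme of \cite{DY}, but view each candidate parameter as an edge joining its two halves. The queries can then be counted like the edges of a greedy spanner \cite{ADDJS}.

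Let $h=\lceil s/2\rceil$ and $n=\binom dh(3/\eps)^h$. Let $\mathcal N_1$ and $\mathcal N_2$ be Euclidean $\eps$-nets of the $\lceil s/2\rceil$-sparse and the $\lfloor s/2\rfloor$-sparse vectors in the unit ball. By the usual volume bound, each can be taken of size at most $n$.

\begin{algorithm}[htb]
\caption{Elimination over Pairs}\label{alg:pairs}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\Phi$, $s$, $\eps$, and an integer $j\ge1$.
\STATE The candidates are the pairs $(u,v)\in\mathcal N_1\times\mathcal N_2$. A pair predicts $\ip{a,u+v}$ at action $a$.
\WHILE{two surviving candidates differ by more than $12j\eps$ at some action $a$}
\STATE Query $a$, and delete every candidate whose prediction misses $r_a$ by more than $3\eps$.
\ENDWHILE
\STATE \textbf{Output:} $u+v$ for any surviving pair.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:half}
On every normalized instance, Algorithm~\ref{alg:pairs} returns an estimate with error $(12j+3)\eps$ after at most
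\[
6\left[\binom d{\lceil s/2\rceil}\Big(\frac3\eps\Big)^{\lceil s/2\rceil}\right]^{1+1/j}
\]
queries.
\end{theorem}

\begin{proof}
Split $\theta^*$ into two halves and round each to its net. The resulting candidate predicts every reward within $3\eps$, so it is never deleted. At termination every survivor is within $12j\eps$ of it on every action. This proves the error bound.

At each query, one of the two disagreeing candidates misses the reward by more than $6j\eps$. Mark it. It is deleted at once, so the marked pairs are distinct edges of a bipartite graph on at most $2n$ vertices.

Suppose this graph has a cycle of length at most $2j$. Let $a$ be the query at which the first edge of the cycle was marked. The alternating sum of the residuals $\ip{a,u+v}-r_a$ around the cycle is zero. One of them exceeds $6j\eps$ in absolute value. The other edges survived that query, so their residuals total at most $3(2j-1)\eps$ in absolute value, a contradiction. By the Moore bound, there are at most $(2n)^{1+1/j}+2n\le6n^{1+1/j}$ queries.
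\end{proof}

Already for $j=3$ the exponent $\lceil s/2\rceil(1+1/j)$ is less than $s$ for every $s\ge2$.

\section{Conclusions}

For fixed sparsity and arbitrary features, $d^{1+o(1)}$ queries suffice to reduce the amplification of misspecification from $\sqrt d$ to $d^{o(1)}$, and $\Omega(d)$ queries are necessary. Two questions remain. The first is whether $O(d^{1+\tau})$ queries allow an amplification independent of $d$. The second is the correct dependence on $s$, since the constant in Corollary~\ref{cor:fixed} grows very quickly with it.

\appendix
\section{Proof of Lemma~\ref{lem:dep}}\label{app}

Let $\Omega=[N]$ and $M=\binom dm$. We may assume that $N$ is large in terms of $b$ and $\tau$. Note that $2^m\le M\le N^{1-\tau/2}$. Write $\theta_z$ as a sum of $b$ pieces, the $l$th supported in a set $x_l(z)$ of size $m$. Let $\theta_{z,l}\in\R^m$ list the entries of that piece, so that
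\[
\ip{a,\theta_z}=\sum_{l=1}^b\ip{a_{x_l(z)},\theta_{z,l}} .
\]
Let $\mathcal X_l$ be the partition of $\Omega$ by the value of $x_l$. It has at most $M$ cells. The letters $T$ and $U$ always denote nonempty subsets of $[b]$.

We will construct a projection that fixes a weighted version of every function $z\mapsto\ip{a,\theta_z}$ and has small absolute row sums. There are four steps.
\begin{enumerate}
\item Refine the partitions so that the associated random walks mix in $O(\log\log N)$ rounds.
\item Expand the projection into products of simpler operators and a positive semidefinite remainder.
\item Use mixing to bound the trace of the remainder.
\item Choose weights that turn the trace bound into a bound on every entry.
\end{enumerate}

\subsection{Partitions and mixing}

A family $(\cP_T)$ of partitions of $\Omega$ is \emph{nested} if $\cP_{\{l\}}$ refines $\mathcal X_l$ for every $l$, and $\cP_U$ refines $\cP_T$ whenever $U\subseteq T$. Let $n_T(z)$ be the size of the cell of $\cP_T$ containing $z$. For $A\subseteq\Omega$, let $A^{(l)}$ be the union of the cells of $\cP_{\{l\}}$ that meet $A$. Put $\lambda=\tau/2^{b+4}$ and $\sigma=\lambda/b$.

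The next lemma obtains small-set expansion from an extremal choice. Compare \cite{ABS,Tom} for graphs.

\begin{lemma}\label{lem:part}
There is a nested family with the following properties.
\begin{enumerate}
\item[(a)] At least $5N/8$ points $z$ satisfy $n_{\{l\}}(z)\ge N^{\tau/4}/(8b)$ for all $l$.
\item[(b)] Let $|T|\ge2$ and $\Gamma\in\cP_T$, and let $\mu$ be the uniform probability measure on $\Gamma$. Every $A\subseteq\Gamma$ satisfies
$\mu(A)\le\big(e\max_{l\in T}\mu(A^{(l)})\big)^{1+\sigma}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a nested family minimizing
\[
\Psi=\sum_{z\in\Omega}\Big(\lambda\sum_{|T|\ge2}\log n_T(z)-\sum_{l=1}^b\log n_{\{l\}}(z)\Big).
\]

(a) Let $n_l^0(z)\geq n_{\{l\}}(z)$ be the size of the $\mathcal X_l$-cell of $z$. Compare with the family that has $\cP_{\{l\}}=\mathcal X_l$ and all other partitions trivial. This gives
\[
\sum_z\sum_l\log\frac{n^0_l(z)}{n_{\{l\}}(z)}\le 2^b\lambda N\log N=\frac\tau{16}N\log N .
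\]
So the inner sum exceeds $\frac\tau4\log N$ for at most $N/4$ points. At most $N/8$ points have $n^0_l(z)<N/(8bM)$ for some $l$. Every other point has $n_{\{l\}}(z)\ge N^{1-\tau/4}/(8bM)\ge N^{\tau/4}/(8b)$ for all $l$.

(b) Assume $A\neq\emptyset$. Refine every $\cP_U$ with $U\subseteq T$ by $\{A,\Omega\setminus A\}$. The family remains nested. The term of $\Psi$ indexed by $T$ falls by at least $\lambda|A|\log(|\Gamma|/|A|)$, and no other term indexed by a set of size at least two rises. A cell of $\cP_{\{l\}}$, $l\in T$, with $n$ points, $v\ge1$ of them in $A$, raises $\Psi$ by
\[
v\log\frac nv+(n-v)\log\frac n{n-v}\le v\log\frac{en}v .
\]
By minimality and the concavity of the logarithm,
\[
\lambda\log\frac1{\mu(A)}\le\sum_{l\in T}\log\frac{e\,\mu(A^{(l)})}{\mu(A)} .
\]
Hence $\mu(A)^{1-\sigma}\le e\max_{l\in T}\mu(A^{(l)})$. Raise this to the power $1+\sigma$ and use $\mu(A)\le\mu(A)^{1-\sigma^2}$.
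\end{proof}

Fix this family from now on. Let $E_T$ be the matrix that averages over the cells of $\cP_T$. A \emph{$T$-word} is a product $E_{U_1}\cdots E_{U_n}$ with $\bigcup_iU_i=T$. It is doubly stochastic and block diagonal with respect to $\cP_T$, and its transpose is also a $T$-word. The next estimate does not depend on the length of the word. In it, inner products and norms may be taken with respect to any multiple of counting measure.

\begin{lemma}\label{lem:weak}
Let $W$ be a $T$-word with $|T|=j$, and let $\rho_j=(\sigma/6)^j$. If $f,g:\Omega\to[0,1]$ and $E_Tf\le\alpha$ pointwise, where $0<\alpha\le1$, then
\[
\ip{f,Wg}\le9j\,\alpha^{\rho_j}\big(\|f\|_1+\|g\|_1\big).
\]
\end{lemma}

\begin{proof}
We use induction on $j$. If $E_T$ is a factor of $W$, then $W=E_T$ and $\ip{f,Wg}\le\alpha\|g\|_1$. This covers $j=1$.

Otherwise write $W=W_1W_2$, where $W_1$ is the longest prefix whose index sets do not cover $T$. Then $W_1$ is a $U$-word with $U\subsetneq T$, and $W_2$ begins with a factor $E_{U'}$ such that $U\cup U'=T$. Both sides of the claim are additive over the cells of $\cP_T$. So assume that $f$ and $g$ are supported on one cell, and use its uniform probability measure $\mu$. Put $v=\|f\|_1+\|g\|_1$. If $v\ge\sqrt\alpha$, then $\ip{f,Wg}\le\|f\|_1\le\alpha\le\sqrt\alpha\,v$, which suffices.

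Suppose $v<\sqrt\alpha$. Set $\beta=\alpha^{\sigma/6}$, $h=W_2g$, and
\[
G_1=\{E_Uf>\beta\},\qquad G_2=\{h>\beta\}.
\]
Both sets have measure at most $v/\beta$. The first is a union of cells of $\cP_U$, and the second is a union of cells of $\cP_{U'}$. Thus for every $l\in T$, the set $(G_1\cap G_2)^{(l)}$ lies in $G_1$ or in $G_2$. Lemma~\ref{lem:part}(b) gives
\[
\mu(G_1\cap G_2)\le(ev/\beta)^{1+\sigma}\le e^2v\,\alpha^{\sigma/2}\beta^{-2}=e^2\beta v .
\]
The function $W_1^\top(f1_{G_1})$ takes values in $[0,1]$, is supported on $G_1$, and has integral at most $v$. Therefore
\[
\ip{f1_{G_1},W_1h}\le\beta v+\mu(G_1\cap G_2)\le9\beta v .
\]
Also $E_U(f1_{G_1^c})\le\beta$, so by induction $\ip{f1_{G_1^c},W_1h}\le9(j-1)\beta^{\rho_{j-1}}v$. Add the two bounds and use $\beta\le\beta^{\rho_{j-1}}=\alpha^{\rho_j}$.
\end{proof}

We now take the standard route from small-set expansion to hypercontractivity (compare \cite{BBHKSZ}), and then iterate.

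\begin{lemma}\label{lem:mix}
Let $\rho=\rho_b$ and $u=\lceil(4/\rho)\log\log N\rceil$. There is $D_0=D_0(b,\tau)\geq1$ such that every product of $2u$ $T$-words is entrywise at most $D_0E_T$.
\end{lemma}

\begin{proof}
Work on one cell $\Gamma\in\cP_T$ with its uniform probability measure, and let $W$ be a $T$-word. Define $1/p=1/2+\rho/4$ and $1/q=1/2+\rho/8$. For sets $A,A'$ of measures $\alpha\le\alpha'$, Lemma~\ref{lem:weak} and the geometric mean give
\[
\ip{1_A,W1_{A'}}\le\min\{\alpha,\,18b\,\alpha^\rho\alpha'\}\le\sqrt{18b}\,(\alpha\alpha')^{1/p}.
\]
Transposing $W$ gives the same final bound when $\alpha>\alpha'$. If $f\ge0$ and $\|f\|_q=1$, then
\[
\int_0^\infty\mu(f>v)^{1/p}\,dv\le1+\int_1^\infty v^{-q/p}\,dv=\frac q{q-p}\le\frac8\rho .
\]
Decomposing into level sets, we obtain $\ip{f,Wg}\le D_1\|f\|_q\|g\|_q$ with $D_1=64\sqrt{18b}/\rho^2$. The exponent dual to $q$ is $2\kappa$, where $\kappa=(1-\rho/4)^{-1}$. Since $q\le2$, it follows that $\|W\|_{2\to2\kappa}\le D_1$.

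For $v\ge1$, Jensen's inequality gives $|Wf|^v\le W|f|^v$, and hence $\|W\|_{2v\to2\kappa v}\le D_1^{1/v}$. Apply this with $v=1,\kappa,\dots,\kappa^{u-1}$. A product of $u$ $T$-words then has $2\to2\kappa^u$ norm at most $D_1^{4/\rho}$. Because $\kappa^u\ge\log N$, its $2\to\infty$ norm is at most $eD_1^{4/\rho}$. By transposition, its $1\to2$ norm obeys the same bound. A product of $2u$ $T$-words therefore has $1\to\infty$ norm at most $D_0=e^2D_1^{8/\rho}$. This says that its entries on $\Gamma$ are at most $D_0/|\Gamma|$.
\end{proof}

For the rest of the proof, put $t=4u$.

\subsection{Projections onto sums of subspaces}

Let $H_1,\dots,H_b$ be arbitrary subspaces of a finite-dimensional Euclidean space $V$. Let $P_T$ be the orthogonal projection onto $H_T=\sum_{l\in T}H_l$, and define
\[
Q_T=\sum_{U\subseteq T}(-1)^{|T\setminus U|}P_U,\qquad R_T=Q_T^{2t}.
\]
Then $P_T=\sum_{U\subseteq T}Q_U$. The operator $Q_T$ is symmetric with range in $H_T$, and $R_T$ is positive semidefinite. If $|T|=1$, then $R_T=Q_T=P_T$.

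For fixed $T$ with $|T|\ge2$, write $U\sim U'$ if $U$ and $U'$ are \emph{proper} subsets of $T$ with $U\cup U'=T$. The next lemma is modeled on the connected-kernel equations of few-body scattering \cite{Fad,Wei}. It requires no lower bound on the angles between the subspaces.

\begin{lemma}\label{lem:alg}
For $|T|\ge2$,
\begin{align}
Q_T&=R_T+\sum_{i=1}^{2t-1}(-1)^i\sum_{U_0\sim\dots\sim U_i}Q_{U_0}\cdots Q_{U_i},\label{eq:expand}\\
\tr R_T&\le\Big(\sum_{U_0\sim\dots\sim U_t}\|Q_{U_1}\cdots Q_{U_t}\|_F\Big)^2.\label{eq:trace}
\end{align}
\end{lemma}

\begin{proof}
Fix $U'\subsetneq T$. For $U'\subseteq Y\subseteq T$, let $F_Y=\sum_{U:\,U\cup U'=Y}Q_UQ_{U'}$. Then
\[
\sum_{U'\subseteq Y'\subseteq Y}F_{Y'}=P_YQ_{U'}=Q_{U'}
\]
for every such $Y$. By M\"obius inversion, $F_T=0$. Separating the term $U=T$, we get
\begin{equation}\label{eq:key}
Q_TQ_{U'}=-\sum_{U\sim U'}Q_UQ_{U'} .
\end{equation}
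For $i\ge1$, applying \eqref{eq:key} repeatedly gives
\[
Q_T^i-Q_T^{i+1}=Q_T^i(P_T-Q_T)=Q_T^i\sum_{U\subsetneq T}Q_U=(-1)^i\sum_{U_0\sim\dots\sim U_i}Q_{U_0}\cdots Q_{U_i}.
\]
Summing over $1\le i\le2t-1$ proves \eqref{eq:expand}.

For tuples $v=(v_U)_{U\subsetneq T}$ of vectors in $V$, define
\[
Jv=\sum_{U\subsetneq T}Q_Uv_U,\qquad (Xv)_U=-\sum_{U'\sim U}Q_{U'}v_{U'} .
\]
By \eqref{eq:key}, $JX=Q_TJ$. The range of $J$ is exactly $H_T$, because $Q_{\{l\}}=P_{\{l\}}$. So the restriction of $Q_T$ to $H_T$ is similar to the map that $X$ induces on the quotient by $\ker J$. Also, $Q_T$ vanishes on $H_T^\perp$. Hence the nonzero eigenvalues of $Q_T^t$ occur, with multiplicity, among those of $X^t$.

By Schur's inequality, the squared moduli of the eigenvalues of a matrix sum to at most its squared Frobenius norm. Thus $\tr R_T\le\|X^t\|_F^2$. Expanding the blocks of $X^t$ and using the triangle inequality gives \eqref{eq:trace}.
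\end{proof}

\subsection{Bounding the remainders}

Let $w=1+bm$, and let $V$ be the space of functions $\Omega\to\R^w$ with the standard inner product. An operator $F$ on $V$ has $w\times w$ blocks $F(z,y)$. Let $|F|$ be the $\Omega\times\Omega$ matrix of their operator norms, so that $|FF'|\le|F||F'|$ entrywise.

A \emph{system} assigns to each $l\in[b]$ and each cell $c\in\cP_{\{l\}}$ a subspace $H_{l,c}\subseteq V$ of dimension at most $m$, consisting of functions supported on $c$. Put $H_l=\sum_cH_{l,c}$. The resulting operators $P_T,Q_T,R_T$ are block diagonal with respect to $\cP_T$. A set $Z\subseteq\Omega$ is \emph{closed} if all functions in $H_{l,c}$ vanish on $Z$ whenever $c\not\subseteq Z$. The set $\Omega$ is always closed.

Define
\[
B_1=2^{b+3}wD_0,\qquad B_j=B_{j-1}^{6t},\qquad
\ell_j(z)=\frac4{B_j}\max_{|T|=j}n_T(z)\tr R_T(z,z).
\]
Call level $j$ \emph{flat} if $\ell_j(z)\le2$ for all $z$.

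\begin{lemma}\label{lem:flat}
Let $|T|=j$.
\begin{enumerate}
\item[(a)] If levels $1,\dots,j$ are flat, then $|Q_T|\le B_jW_T$ for some convex combination $W_T$ of $T$-words.
\item[(b)] If levels $1,\dots,j-1$ are flat and $Z$ is closed, then
$\sum_{z\in Z}n_T(z)\tr R_T(z,z)\le2^{-b-3}B_j|Z|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Positive semidefiniteness gives $\|R_T(z,y)\|^2\le\tr R_T(z,z)\tr R_T(y,y)$. Flatness therefore implies $|R_T|\le\frac12B_jE_T$, which settles $j=1$. For $j\ge2$, put $B=B_{j-1}$. By induction, the product $Q_{U_0}\cdots Q_{U_i}$ in \eqref{eq:expand} is dominated by $B^{i+1}$ times a convex combination of $T$-words. The total weight of these products is at most
\[
\sum_{i=1}^{2t-1}(2^bB)^{i+1}\le2(2^bB)^{2t}\le B^{4t}\le B_j/2 .
\]

(b) For $j=1$, a cell $c\subseteq Z$ contributes at most $m|c|$, and every other cell contributes $0$. This suffices since $m\le2^{-b-3}B_1$.

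Let $j\ge2$ and $B=B_{j-1}$. Fix $\Gamma\in\cP_T$, let $Y=Z\cap\Gamma$, and let $\Pi$ be multiplication by $1_Y$. For $l\in T$, each $H_{l,c}$ is either supported in $Y$ or vanishes on $Y$. So $\Pi$ commutes with $P_U$ for every $U\subseteq T$, and $\Pi P_U$ is the projection onto $\sum_{l\in U}\Pi H_l$. Applying \eqref{eq:trace} to the subspaces $\Pi H_l$ gives
\[
\tr(\Pi R_T)\le\Big(\sum_{U_0\sim\dots\sim U_t}\|\Pi Q_{U_1}\cdots Q_{U_t}\Pi\|_F\Big)^2 .
\]
Group the $t=4u$ factors into consecutive pairs. The two index sets in each pair have union $T$. Part (a) and Lemma~\ref{lem:mix} therefore give $|Q_{U_1}\cdots Q_{U_t}|\le B^tD_0E_T$. Each Frobenius norm above is thus at most $\sqrt w\,B^tD_0|Y|/|\Gamma|$, and
\[
\tr(\Pi R_T)\le2^{2b(t+1)}wD_0^2B^{2t}\frac{|Y|}{|\Gamma|}\le B^{4t+2}\frac{|Y|}{|\Gamma|}\le2^{-b-3}B_j\frac{|Y|}{|\Gamma|}.
\]
Multiply by $|\Gamma|$ and sum over $\Gamma$.
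\end{proof}

Part (b) controls a level only when the levels below it are flat. We combine the levels into one continuous quantity that respects this order. Let $\phi(v)=\min\{1,\max\{0,2-v\}\}$, and define the \emph{load} of a point by
\[
\ell(z)=\max_{j\in[b]}\chi_j\ell_j(z),\qquad \chi_j=\prod_{i<j}\phi\big(\max_y\ell_i(y)\big).
\]
The load is a continuous function of the projections $(P_T)$.

\begin{lemma}\label{lem:load}
In every system, at most half of the points of a closed set have load at least $1$. If all loads are at most $1$, then all levels are flat.
\end{lemma}

\begin{proof}
If $\ell(z)\ge1$, then $\chi_j>0$ and $\ell_j(z)\ge1$ for some $j$. When $\chi_j>0$, the levels below $j$ are flat. In that case, for each $T$ of size $j$ and each closed $Z$, Lemma~\ref{lem:flat}(b) shows that at most $2^{-b-1}|Z|$ points of $Z$ have $n_T(z)\tr R_T(z,z)\ge B_j/4$. A union bound over $T$ proves the first claim.

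If all loads are at most $1$, induction on $j$ gives $\chi_j=1$ and $\max_z\ell_j(z)\le1$.
\end{proof}

\subsection{Choosing the weights}

We lower the weights of points with large load. This idea comes from the coherence-reducing reweighting of Cohen et al.\ \cite{CLMMPS}. Lacking the monotonicity of leverage scores, we use a fixed point instead.

Fix $\gamma>0$ and identify $\R^w$ with $\R\times(\R^m)^b$. For $v\in\R^m$, let $\iota_l(v)\in(\R^m)^b$ have $v$ in slot $l$ and zero elsewhere. Given Euclidean unit vectors $\zeta_{l,c}\in\R^\Omega$ supported on $c$, let $H_{l,c}$ be the range of the map $A_{l,c}:\R^m\to V$ defined by
\[
(A_{l,c}v)(z)=\zeta_{l,c}(z)\,\big(\ip{v,\theta_{z,l}},\ \gamma\,\iota_l(v)\big).
\]
The last $bm$ coordinates show that
\[
\Big\|\sum_{l,c}A_{l,c}v_{l,c}\Big\|^2\ge\gamma^2\sum_{l,c}\|v_{l,c}\|^2 .
\]
So the matrix $A_T$ formed from all $A_{l,c}$ with $l\in T$ has full column rank. Hence $P_T=A_T(A_T^\top A_T)^{-1}A_T^\top$, and with it the load, is continuous in $\zeta$ on a compact product of spheres.

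A weight vector $\omega\in(0,1]^\Omega$ defines such a system through $\zeta_{l,c}=\omega1_c/\|\omega1_c\|_2$.

\begin{lemma}\label{lem:weights}
There is $\omega\in(0,1]^\Omega$ such that all levels are flat and $\omega_z=1$ for at least $N/2$ points.
\end{lemma}

\begin{proof}
For $\delta\in(0,1)$, map $[\delta,1]^\Omega$ to itself by sending $\omega_z$ to the point of $[\delta,1]$ nearest to $\omega_z+1-\ell(z)$. This map is continuous, so by Brouwer's theorem it has a fixed point. At a fixed point,
\begin{equation}\label{eq:fixed}
\ell(z)>1\ \Rightarrow\ \omega_z=\delta,\qquad\qquad \ell(z)<1\ \Rightarrow\ \omega_z=1 .
\end{equation}

Suppose that for every $\delta$ the chosen fixed point has some load greater than $1$. Take a sequence $\delta\to0$ along which $\omega\to\omega^*$ and $\zeta\to\zeta^*$. By \eqref{eq:fixed}, the set $Z=\{z:\omega_z^*=0\}$ is nonempty. If $c\not\subseteq Z$, then $\zeta^*_{l,c}=\omega^*1_c/\|\omega^*1_c\|_2$ vanishes on $Z$. So $Z$ is closed in the system defined by $\zeta^*$.

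Each $z\in Z$ eventually has $\omega_z<1$, and hence $\ell(z)\ge1$. By continuity, every point of $Z$ has load at least $1$ in the limiting system. This contradicts Lemma~\ref{lem:load}.

So some fixed point has all loads at most $1$, and all its levels are flat. By Lemma~\ref{lem:load} with $Z=\Omega$, at least $N/2$ points have load less than $1$. By \eqref{eq:fixed}, they have weight $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dep}]
Take $\omega$ from Lemma~\ref{lem:weights}. By Lemma~\ref{lem:part}(a), some point $z$ has both $\omega_z=1$ and $n_{\{l\}}(z)\ge N^{\tau/4}/(8b)$ for all $l$. Let $P=P_{[b]}$ and $B_*=2^bB_b$. Then
\begin{equation}\label{eq:size}
\log B_*=b\log2+(6t)^{b-1}\log B_1=O_{b,\tau}\big(\log(2m)(\log\log N)^{b-1}\big).
\end{equation}
Lemma~\ref{lem:flat}(a) gives $|P|\le B_b\sum_TW_T$. Every row of $|P|$ therefore has sum at most $B_*$.

A word with first factor $E_U$ has $(z,z)$ entry at most $1/n_U(z)$, because the product of the remaining factors is doubly stochastic. By nestedness, $|P|(z,z)\le8bB_*N^{-\tau/4}$. Since $m\le\log_2N$, equation \eqref{eq:size} shows that this is at most $1/2$ once $C_0$, and hence $N$, is large enough.

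For any $a\in\R^d$, consider
\[
f(y)=\omega_y\big(\ip{a,\theta_y},\ \gamma a_{x_1(y)},\dots,\gamma a_{x_b(y)}\big).
\]
The map $x_l$ has a constant value $x_l(c)$ on each cell $c\in\cP_{\{l\}}$, and $f=\sum_{l,c}\|\omega1_c\|_2\,A_{l,c}\,a_{x_l(c)}$. Hence $Pf=f$. Evaluating at $z$ gives
\[
\|f(z)\|\le\tfrac12\|f(z)\|+B_*\max_{y\ne z}\|f(y)\| .
\]
Since $\omega_z=1$ and $\omega_y\le1$, we conclude that
\[
|\ip{a,\theta_z}|\le2B_*\Big(\max_{y\ne z}|\ip{a,\theta_y}|+\gamma\sqrt b\,\|a\|_2\Big)\qquad\text{for all }a\in\R^d .
\]
The number $B_*$ does not depend on $\gamma$. The index $z$ may depend on $\gamma$, but not on $a$. Let $\gamma\to0$ along a sequence on which $z$ is constant. By \eqref{eq:size}, $2B_*\le K_0$ for a suitable $C_0(b,\tau)$, and the lemma follows.
\end{proof}

\end{document}
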